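# Leading Constants for the Vapnik-Chervonenkis Dimension of Straight Line Programs of Fixed Degree and Arity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider straight line programs of length $l$ in $n$ variables that use the sign function and $q$ rational functions of degree at most $D$ and arity at most $A$. Alonso, Montaña, Puente and Borges bounded their Vapnik-Chervonenkis dimension by $O(qAl^2(l+n)(\log q+\log D))$. We study the best possible bound for fixed $A,D\ge2$ and $l\to\infty$. For polynomial instructions we determine it up to a factor $1+o(1)$, uniformly in $n$ and $q$. For rational instructions we determine it within a factor $1.59$ for all $n$ and $q$, and up to a factor $1+o(1)$ in two wide ranges. If $\log q=o(l)$, it is asymptotic to $l\log_2q+(A-1)l\log_2(n+l)$. If $(\log q)/l\to\infty$ and $\log n=o(l)$, it is asymptotic to $\big(\binom{A+D}{D}-\frac32\big)l^2\log_2\lambda$, where $\lambda$ is the positive root of $\lambda^A=D(\lambda^{A-1}+\dots+1)$.

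*Keywords:* Genetic programming; straight line program; Vapnik-Chervonenkis dimension.

## 1. Introduction

Straight line programs (slp's) were proposed as a representation for Genetic Programming by Alonso, Montaña, Puente and Borges [1]. The amount of data needed to learn with such programs is governed by the Vapnik-Chervonenkis dimension (VCD) of the search space. The main theorem of [1], in the form of its Corollary 5.1, gives

$$VCD\in O\big(qAl^2(l+n)(\log q+\log D)\big). \tag{1}$$

Here $l$ is the length, $n$ is the number of variables, and the function set consists of the sign and $q$ rational functions of degree at most $D$ and arity at most $A$. All logarithms are to base 2.

Better orders of magnitude follow from standard tools. The family in that theorem is finite, so counting programs, as in Proposition 2.1 of [1], already gives $O(l\log q+Al\log(n+l))$. For programs with arbitrary real coefficients, fixed wiring and fixed $A,D$, the method of Goldberg and Jerrum [2] gives $O(l^2)$. Quadratic lower bounds appear in [2] and in the work of Koiran and Sontag [3]. The bit extraction technique behind them was developed for deep networks in [4,5]. Other papers treat non-scalar size [6], Pfaffian operators [7,8,9] and constructible classifiers [10]. To our knowledge, none of these results gives a leading constant for the families of [1], or describes how the capacity passes from order $l\log l$ to order $l^2$ as $q$ grows.

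This paper addresses both questions for fixed $A,D\ge2$. For polynomial instructions the asymptotic answer is complete. Each instruction contributes $(A-1)\log(n+l)$ through the choice of its arguments. Through the choice of its function it contributes the smaller of $\log q$ and $\big(\binom{A+D}{D}-2\big)j\log D$, where $j$ is the number of instructions after it. For rational instructions we find the leading constant except when $\log q$ or $\log n$ has the same order as $l$. In those windows our bounds differ by a factor below $1.59$.

Most of the work is in the lower bounds. The usual constructions store bits in one part of a program and extract them in another, which loses a constant factor. Here almost every instruction has to do both jobs: it stores information in all its essential coefficients, and it expands what earlier instructions have stored. The part of the construction that stores information in the wiring is in the spirit of Lupanov's synthesis of Boolean circuits [11].

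Section 2 fixes the model and counts programs. Section 3 states and proves the main theorem. Section 4 lists what remains open.

## 2. Straight Line Programs and Their Skeletons

Let $T=\{t_1,\dots,t_n\}$ and $F=\{f_1,\dots,f_q,\mathrm{sign}\}$. As in [1], $\mathrm{sign}(u)$ is $1$ for $u\ge0$ and $0$ otherwise. Each $f_i$ is a quotient $P_i/Q_i$ of real polynomials of total degree at most $D$ in at most $A$ variables, defined where $Q_i\neq0$.

An slp of length $l$ is a sequence of instructions $u_1,\dots,u_l$, each applying a member of $F$ to terminals or earlier results. Its *effective code* consists of $u_l$ and the instructions on which $u_l$ depends. The slp *accepts* $t\in\mathbb R^n$ if its effective code is defined at $t$ and $u_l=1$. Shorter programs can be padded to length $l$ with non-effective code. The programs in our lower bounds end with a sign instruction and never divide by zero on the shattered set.

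**Definition 2.1.** The *skeleton* of an slp is its effective code with the names of the rational functions erased, taken up to renaming of the instructions. It retains the ordered arguments of each instruction and records which instructions are signs.

**Proposition 2.1.** *The number $S$ of skeletons of slp's of length $l$ satisfies*

$$\log S\le((A-1)l+1)\log(n+l)+(2A+2)l .$$

**Proof.** Traverse a skeleton with $m\le l$ instructions depth first from the output, numbering the instructions in order of first visit. For each instruction, record whether it is a sign and otherwise its arity. Record also which of its arguments lead to a first visit. This gives at most $(A+2)2^A$ choices per instruction.

Exactly $m-1$ arguments lead to first visits. Each of the others, of which there are at most $(A-1)m+1$, has at most $n+l$ possible names. These data determine the skeleton. Sum over $m$ and use $l\le2^l$ and $A+2\le2^{A+1}$. □

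**Remark 2.1.** A skeleton has at most $q^l$ labellings. So, for all values of the five parameters, the logarithm of the number of accepted sets is at most

$$l\log q+((A-1)l+1)\log(n+l)+(2A+2)l. \tag{2}$$

This holds whether or not the $f_i$ are rational.

## 3. Vapnik-Chervonenkis Dimension of Families of slp's

**Definition 3.1.** A family of sets *shatters* a finite set $Y$ if its traces on $Y$ are all the subsets of $Y$. Its VCD is the supremum of the sizes of shattered sets.

For fixed $A,D$, let $V(n,l,q)$ be the largest VCD, over all function sets $F$ as above, of the family of sets accepted by slp's of length $l$. Define $V_{\rm pol}(n,l,q)$ in the same way with every $Q_i=1$. We allow $q=\infty$, meaning that all functions of the given degree and arity are available.

Thus $V$ is the best bound that can stand on the right of (1). The case $q=\infty$ includes programs with arbitrary real constants. We use the following theorem of Warren [12, Theorem 2].

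**Theorem 3.1.** *Given $M\ge k$ real polynomials of degree at most $d\geq 1$ in $k$ variables, the set where none of them vanishes has at most $2(4edM/k)^k$ connected components.*

Put

$$N=\binom{A+D}{D},\qquad \kappa_{\rm pol}=N-2,\qquad\kappa_{\rm rat}=2N-3 .$$

Let $\lambda$ be the positive solution of $D(\lambda^{-1}+\dots+\lambda^{-A})=1$. For $A\ge2$ we have $D<\lambda<D+1$. Finally, write

$$W=(A-1)\,l\log(n+l),\qquad E(\kappa,\gamma)=W+\sum_{j=1}^{l}\min\{\log q,\ \kappa j\log\gamma\}.$$

**Theorem 3.2. (Main Theorem)** *Fix $A,D\ge2$ and let $l\to\infty$.*

*(i) Uniformly in $n\ge1$ and $1\le q\le\infty$,*
$$V_{\rm pol}(n,l,q)=(1+o(1))\,E(\kappa_{\rm pol},D).$$

*(ii) Uniformly in $n\ge1$ and $1\le q\le\infty$,*
$$(1-o(1))\,E(\kappa_{\rm rat},D)\le V(n,l,q)\le(1+o(1))\,E(\kappa_{\rm rat},\lambda).$$

*(iii) If $\log q=o(l)$, then for arbitrary $n=n(l)$,*
$$V(n,l,q)=(1+o(1))\,l\,\big(\log q+(A-1)\log(n+l)\big).$$

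*(iv) If $(\log q)/l\to\infty$ and $\log n=o(l)$, then*
$$V(n,l,q)=(1+o(1))\,\big(N-\tfrac32\big)\,l^2\log\lambda .$$

The two expressions $E$ in (ii) have ratio at most $\log\lambda/\log D<\log3<1.59$. From now on implied constants may depend on $A$ and $D$.

### 3.1. *The upper bounds*

A coefficient of a late instruction enters the output with smaller degree than a coefficient of an early one. We therefore need a form of Warren's bound with a separate degree for each variable. Bounds of this type are known [13], and we include a short proof of the version we use. Let $C_d$ be the Chebyshev polynomial, so that $C_d(\cos\phi)=\cos d\phi$.

**Lemma 3.1.** *Let $p_1,\dots,p_M\in\mathbb R[w_1,\dots,w_k]$ have degree at most $d_i$ in $w_i$, where the $d_i$ are positive integers. They realize at most $2(4e(2M+k))^k\prod_id_i$ sign vectors in $\{-,0,+\}^M$.*

**Proof.** Choose one witness for each sign vector, and rescale so that all witnesses lie in $(-1,1)^k$. For small $\varepsilon>0$, the $2M$ polynomials $p_j\pm\varepsilon$ are nonzero at the witnesses, and their signs distinguish the witnesses.

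Put $\Delta=\prod d_i$ and $\nu_i=\Delta/d_i$. Substitute $w_i=C_{\nu_i}(y_i)$ and adjoin the $k$ polynomials $C'_{\nu_i}(y_i)$. All total degrees are at most $k\Delta$. Each witness has $\prod\nu_i$ real preimages, and none of our polynomials vanishes at them. By Rolle's theorem the zeros of the $C'_{\nu_i}$ separate these preimages. Hence all preimages of all witnesses lie in different components. Theorem 3.1 bounds their number by $2(4e\Delta(2M+k))^k$. Divide by $\prod\nu_i$. □

**Lemma 3.2.** *Let $(\kappa,\gamma)$ be $(\kappa_{\rm rat},\lambda)$ for rational instructions and $(\kappa_{\rm pol},D)$ for polynomial instructions. Put $\varphi(j)=\min\{\log q,\kappa j\log\gamma\}$. For $l\geq2$, the logarithm of the number of traces on $m$ points of the programs with a given skeleton is at most*

$$\sum_{j=1}^l\varphi(j)+O(l\log(ml)).$$

**Proof.** We treat rational instructions first. Fix an execution order, and let $s$ be the number of sign instructions. Give each rational instruction the index $i$ equal to the number of rational instructions after it. The numbers $s+i$ are distinct and lie in $[s,l-1]$.

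Call the instruction *free* if $\kappa(s+i)\log\gamma<\log q$. Every rational instruction after a free one is free. Fix the functions at the non-free instructions. Each contributes $\log q=\varphi(s+i)$ to the logarithm of the count. If no instruction is free, we are done.

*Normalization.* Process the free instructions in execution order. Scale the pair $P,Q$ so that some monomial has coefficient $1$ in $Q$. Replace the result $u$ by $\alpha u+\beta$, with $\alpha>0$, so that this monomial has coefficient $0$ in $P$, and either $P=0$ or another coefficient of $P$ is $\pm1$.

Later rational instructions absorb the inverse affine substitution. This preserves their degree bounds and the inputs at which they are defined. Sign instructions and the final test $u_l=1$ become comparisons with real thresholds. So each free instruction takes one of $O(1)$ normal forms, with at most $\kappa=2N-3$ unspecified coefficients. Fix the normal forms, in one of $2^{O(l)}$ ways. Our variables are the unspecified coefficients and the $s+1$ thresholds.

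*Degrees.* Fix a sample point and guess the $s$ sign outcomes. Represent each value as a formal quotient $G/H$ of polynomials in our variables, with $H=1$ for terminals and sign outcomes. If a rational instruction has distinct arguments $G_a/H_a$, multiply its numerator and denominator by $\prod_aH_a^D$. When the earlier denominators are nonzero, the instruction is defined exactly when its new denominator is nonzero.

Consider the degree in a coefficient of the free instruction of index $i$. It is zero for earlier instructions and at most $1$ for that instruction. An instruction has at most $A$ distinct arguments. By induction, the degree at the $h$-th subsequent rational instruction is therefore at most

$$D(\lambda^{h-1}+\dots+\lambda^{h-A})=\lambda^h .$$

So this degree never exceeds $\gamma^i$.

*Counting.* For every sample point and guess, list all denominators, together with the polynomial $G-\tau H$ for each comparison with a threshold $\tau$. There are at most $m2^s(l+1)$ polynomials, of degree at most $1$ in each threshold. Their signs determine the true outcomes one after another, and hence the trace.

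Apply Lemma 3.1 and take logarithms. Apart from a total error $O(l\log(ml))$, the free instruction of index $i$ contributes at most

$$\kappa(s+i\log\gamma)\le\kappa(s+i)\log\gamma=\varphi(s+i),$$

and the thresholds contribute at most $s(s+1)$. Since some instruction is free, $\varphi(j)=\kappa j\log\gamma\ge2j$ for $j<s$. Thus $s(s+1)\le\sum_{j<s}\varphi(j)+2s$, and the bound follows.

For polynomial instructions keep $Q=H=1$. Normalization then leaves at most $N-2$ coefficients, and each instruction multiplies degrees by at most $D$. The rest is unchanged. □

### 3.2. *Information stored in the wiring*

Our programs consist mostly of *blocks* of $b$ instructions. The integer $b$ is fixed while $l\to\infty$, and is sent to infinity afterwards. Put $R=(A-1)b$. We write $[\cdot]$ for a truth value and $\mathrm{bit}_i(p)$ for the $i$-th binary digit of $p$.

The points to be shattered represent *queries*. A bounded number of integers of $O(\log l)$ bits are concatenated into a code $c\ge0$, and we set $t_1=-1-c$. The program obtains $0=\mathrm{sign}(t_1)$ and $1=\mathrm{sign}(0)$. With subtraction and sign it can add, compare and perform Boolean operations, at constant cost each. By doubling, and by removing the leading bits one at a time, it recovers the integers in $O(\log^2l)$ instructions.

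Define

$$h=\begin{cases}\lfloor\log((n-1)/R)\rfloor&\text{if }n>l,\\ \lfloor\log(l/\log l)\rfloor&\text{if }n\le l.\end{cases}$$

Then $h=(1-o(1))\log(n+l)$ uniformly in $n$. Suppose that a query determines $x,\eta\in\mathbb R^R$ and an index $0\le i<h$. Its *pool* consists of the values

$$y_{\rho,p}=x_\rho+\eta_\rho\,\mathrm{bit}_i(p),\qquad 1\le\rho\le R,\quad0\le p<2^h. \tag{3}$$

If $n>l$, we put the pool in the coordinates $t_2,\dots,t_n$ of the sample point and omit this index $i$ from the code. If $n\le l$, the program computes the pool from the numbers $x_\rho$ and $\eta_\rho[i=i']$ by

$$y_{\rho,0}=x_\rho,\qquad y_{\rho,p+2^{i'}}=y_{\rho,p}+\eta_\rho[i=i']\quad(p<2^{i'},\ i'<h).$$

This takes $O(R2^h)=o(l)$ instructions. Unused coordinates of the sample points are zero.

**Lemma 3.3.** *If $F$ contains sign and $y_1-y_2-\dots-y_A$, the slp's of length $l$ over $F$ have VCD at least $(1-o(1))W$, uniformly in $n$.*

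**Proof.** Subtraction is available by setting arguments to $0$. Use $B$ blocks and the queries $(\beta,\rho,i)$ with $1\le\beta\le B$, $1\le\rho\le R$ and $0\le i<h$. In (3), take $x=0$ and let $\eta$ be the unit vector $e_\rho$. All numbers needed to build the pool are then truth values.

Choose any integers $0\le p_{\beta',\rho'}<2^h$. Block $\beta'$ starts from $0$ and subtracts the $R$ values $y_{\rho',p_{\beta',\rho'}}$ in $b$ instructions. Its result is $-\mathrm{bit}_i(p_{\beta',\rho})$. With a counter and $O(1)$ further instructions per block, the program outputs the bit found in block $\beta$.

The integers were arbitrary, so the $BRh$ queries are shattered. The length is $B(b+O(1))+o(l)$, so we can take $Bb=(1-O(1/b)-o(1))l$. Let $l$ and then $b$ tend to infinity. □

### 3.3. *Independence of the coefficients*

The upper bound discarded an affine change of each intermediate result. We now show that nothing more can be discarded. Computing a generic Jacobian rank modulo such symmetries is familiar from polynomial networks [14]. For rational instructions, the main point is to exclude the remaining Möbius transformations.

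Put $\mathbb K=\mathbb R(y_1,\dots,y_{A-1})$, $z=y_A$ and $\partial=\partial/\partial y_1$. Let $\mathcal P$ be the space of real polynomials of degree at most $D$ in $y_1,\dots,y_A$. *Generic* means outside a proper algebraic subset. A *variation* of $f=P/Q$ is a function $\dot f=(\dot PQ-P\dot Q)/Q^2$ with $\dot P,\dot Q\in\mathcal P$.

**Lemma 3.4.** *For generic $(P,Q)\in\mathcal P^2$ the following holds. Let $\dot f$ be a variation of $f=P/Q$, and let $\pi$ be a real univariate polynomial of degree at most $2$. If*

$$G=\dot f+\pi(y_1)\,\partial f\in\mathbb K(f),$$

*then $\deg\pi\le1$, and $G$ is a real linear combination of $1,f,f^2$.*

**Proof.** We first prove that generically, for $S\in\mathcal P$ and $c\in\mathbb R$,

$$S+cy_1^2\,\partial P\in\mathbb KP+\mathbb KQ\quad\Longrightarrow\quad c=0\ \text{ and }\ S\in\mathbb RP+\mathbb RQ. \tag{4}$$

Send $(S,c)$ to the $3\times3$ minors of the matrix of coefficients in $z$ of $S+cy_1^2\partial P$, $P$ and $Q$. This is a real linear map between finite-dimensional spaces, depending polynomially on $(P,Q)$. Its kernel contains $(P,0)$ and $(Q,0)$. When $P,Q$ are independent over $\mathbb K$, the kernel is described by the hypothesis of (4). By semicontinuity of rank, it suffices to verify (4) for one such pair.

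Take $P=y_1z^{D-1}+y_1^D+1$ and $Q=z^D$, and suppose $S+cy_1^2\partial P=\alpha P+\beta Q$ with $\alpha,\beta\in\mathbb K$. The coefficient of $z^D$ shows that $\beta$ is real. The coefficients of $z^{D-1}$ and $z^0$ give

$$\alpha y_1=cy_1^2+S_1,\qquad\alpha(y_1^D+1)=cDy_1^{D+1}+S_0,$$

with $\deg S_1\le1$ and $\deg S_0\le D$. Hence $\alpha=\alpha(y_1^D+1)-y_1^{D-1}(\alpha y_1)$ is a polynomial. By the first equation, $\alpha-cy_1$ is constant. The second then gives $c=cD$, so $c=0$ and $\alpha$ is real. This proves (4).

Generically, $P$ and $Q$ also have degree $D$ in $z$ and are coprime in $\mathbb K[z]$. Put $\tilde P=\dot P+\pi(y_1)\partial P$ and $\tilde Q=\dot Q+\pi(y_1)\partial Q$. Both have degree at most $D$ in $z$, and $G=(\tilde PQ-P\tilde Q)/Q^2$. On the projective $z$-line over the algebraic closure of $\mathbb K$, the function $G$ thus has degree at most $2D$, and its poles are among those of $f$.

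Write $G=H(f)$ with $H$ rational over $\mathbb K$. Since $f$ is surjective of degree $D$, the function $H$ has no finite pole and has degree at most $2$. Therefore

$$\tilde PQ-P\tilde Q=a_0Q^2+a_1PQ+a_2P^2,\qquad a_i\in\mathbb K .$$

By coprimality and degrees, $\tilde Q+a_2P=a_3Q$ for some $a_3\in\mathbb K$. It follows that $\tilde P=a_0Q+(a_1+a_3)P$.

Apply (4) to $\tilde P$, with $c$ the quadratic coefficient of $\pi$. We get $\deg\pi\le1$ and $\tilde P\in\mathbb RP+\mathbb RQ$. Now $\tilde Q\in\mathcal P$, so (4) also gives $\tilde Q\in\mathbb RP+\mathbb RQ$. Substituting in the formula for $G$ finishes the proof. □

### 3.4. *Blocks that store and expand*

A block has a main input $u_0=v$, a vector $x$ of side inputs, and instructions $u_1,\dots,u_b$. We use two shapes.

- In a *chain*, $u_j=f_j(u_{j-1},x^{(j)})$, where $x=(x^{(1)},\dots,x^{(b)})\in\mathbb R^R$.
- In a *recurrence*, $u_j=f_j(u_{j-1},\dots,u_{j-A})$, where $x=(u_{-1},\dots,u_{1-A})$.

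We consider polynomial chains, with $\kappa=\kappa_{\rm pol}$, and rational chains and rational recurrences, with $\kappa=\kappa_{\rm rat}$. Each $f_j$ will have its own vector $\theta_j\in\mathbb R^\kappa$ of variable coefficients, the other coefficients being frozen. Write $\theta=(\theta_1,\dots,\theta_b)$ and $\Phi_{\theta,x}(v)=u_b$.

**Lemma 3.5.** *Let $b$ be large. In each of the three cases one can choose the frozen coefficients, an open ball $U\subset\mathbb R^{\kappa b}$, an open neighbourhood $X$ of $x=0$, a number $L>1$, and disjoint compact intervals $I_0,\dots,I_{2^g-1}$ of positive length inside a compact interval $J$, with these properties.*

*(a) For $\theta\in U$ and $x\in X$, all instructions are defined on each $I_k$. The map $\Phi_{\theta,x}$ is $L$-Lipschitz on $I_k$, and $\Phi_{\theta,x}(I_k)\supset J$.*

*(b) For chains, $g=\lfloor b\log D\rfloor-2$ and $L=2D^b$. For recurrences, $g\ge b\log\lambda-O(1)$, with a constant independent of $b$.*

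*(c) There are probes $(v_a,x_a,o_a)\in I_0\times X\times\{b-A+1,\dots,b\}$ and affine functions $\ell_a$, for $1\le a\le\kappa b$, such that the map with coordinates*
$$\Psi_a(\theta)=\ell_a\big(u_{o_a}(v_a,x_a;\theta)\big)$$
*is Lipschitz on $U$, and the image of some compact subset of $U$ contains $J^{\kappa b}$.*

*(d) For chains and each $1\le\rho\le R$, there are $v'_\rho\in I_0$, points $x'_\rho$ and $x'_\rho+\delta_\rho e_\rho$ of $X$, and $\tau_\rho\in\mathbb R$, such that for all $\theta\in U$,*
$$\Phi_{\theta,x'_\rho}(v'_\rho)<\tau_\rho<\Phi_{\theta,x'_\rho+\delta_\rho e_\rho}(v'_\rho).$$

**Proof.** *Step 1: a base block.* We first find a block which, at $x=0$, has the following properties on each $I_k$. All instructions are defined, $|\Phi'|<L$, and the endpoint values of $\Phi$ lie strictly on opposite sides of $J$. These conditions are open, so (a) holds for all nearby coefficients and side inputs.

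For chains take $f_j=C_D(y_1)$ and $J=[-\frac12,\frac12]$. Then $\Phi=C_{D^b}$ has at least $D^b/3-2\ge2^g$ monotone branches inside $J$ that map onto $[-1,1]$. Shrink $2^g$ of them slightly to obtain the $I_k$. On $J$ we have $|\Phi'|\le2D^b/\sqrt3<L$.

For recurrences take

$$f_j(y)=\sum_{i=1}^D\frac1{c_{j,i}-(y_1+\dots+y_A)} .$$

To choose the constants, consider the nonconstant functions

$$s(v)=\alpha v+\beta+\sum_p\frac{r_p}{p-v},\qquad\alpha\ge0,\quad r_p>0,$$

with finitely many real poles $p$. We count $\infty$ as a pole when $\alpha>0$. This class is closed under addition, and $s'>0$ away from the poles. If $s$ has $d$ poles and $c\ne s(\infty)$ is real, then $s=c$ has $d$ solutions, all real and simple. Partial fractions show that $1/(c-s)$ is again in the class, with these solutions as its poles. Different values of $c$ give disjoint sets of poles, and all but finitely many values avoid any prescribed finite set.

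Start with $u_0=v$ and $u_j=0$ for $j<0$. We can thus choose the $c_{j,i}$ successively so that $u_0,\dots,u_b$ are in the class and have pairwise disjoint sets of poles. Their numbers of poles satisfy

$$d_0=1,\qquad d_j=0\ \ (j<0),\qquad d_j=D(d_{j-1}+\dots+d_{j-A})\ \ (j\ge1).$$

By induction, $d_j\ge\lambda^{j-A+1}$ for $j\ge0$.

We also have $\sum_{i<j}d_i\le\frac23d_j$. This is clear for $j=0,1$. For larger $j$, use $d_{j-1}+d_{j-2}\le d_j/2$ and $d_{j-2}\le d_j/4$ to bound the sum by $\frac23d_{j-2}+\frac12d_j\le\frac23d_j$.

Consequently at least $d_b/3-1$ bounded gaps between consecutive poles of $u_b$ contain no pole of an earlier $u_j$. On such a gap every instruction is defined, and $u_b$ increases from $-\infty$ to $+\infty$. Let $J$ contain all poles of $u_b$, and put $g=\lfloor\log(d_b/3-1)\rfloor$. Take sufficiently large compact subintervals of $2^g$ of these gaps, and then take $L$ large. This proves (a) and (b).

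*Step 2: the variable coefficients.* Move to nearby generic coefficients, keeping $Q=1$ in the polynomial case. In particular, no first partial derivative of any $f_j$ vanishes identically. Freeze the constant term and the coefficient of $z^D$ in each numerator, and the constant term in each denominator. This leaves $\kappa$ coefficients per instruction. For variations of these coefficients we claim that

$$\dot f=\alpha+\beta f,\quad\alpha,\beta\in\mathbb R\qquad\Longrightarrow\qquad\dot P=\dot Q=0. \tag{5}$$

Indeed, $(\dot P-\alpha Q-\beta P)Q=P\dot Q$. In the rational case, coprimality and degrees make $\dot Q$ a real multiple of $Q$. Its constant term is zero, so $\dot Q=0$. In both cases we then have $\dot P=\alpha Q+\beta P$. The two frozen coefficients of $P$ give two homogeneous linear equations in $\alpha,\beta$, which are generically independent. This proves (5).

*Step 3: full rank.* Let dots denote derivatives at the chosen coefficients in a direction $\dot\theta$. Suppose that $\dot u_b,\dots,\dot u_{b-A+1}$ vanish identically in $(v,x)$. We show that $\dot\theta=0$.

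The $A$ arguments of each instruction are algebraically independent. For chains this holds because the side variables are new. For recurrences it follows by induction from $\partial f_j/\partial y_A\ne0$. We claim that

$$\dot u_j\text{ is a rational function of }u_j\text{ and the first }A-1\text{ arguments of instruction }j. \tag{6}$$

For chains, we show that $\dot u_j\in\mathbb R(u_j)$ by descending induction from $j=b$. If this holds for $j$, the chain rule gives

$$\dot u_{j-1}=(\dot u_j-\dot f_j)/\partial f_j\in\mathbb R(u_{j-1},x^{(j)}).$$

The left side does not depend on $x^{(j)}$, so it lies in $\mathbb R(u_{j-1})$.

For recurrences, let $\mathbb L_j=\mathbb R(u_j,\dots,u_{j-A+1})$, so that $\mathbb L_j\subset\mathbb L_{j-1}$. We show that all of $\dot u_j,\dots,\dot u_{j-A+1}$ lie in $\mathbb L_j$. This holds for $j=b$. If it holds for $j$, solving the chain rule for instruction $j$ gives $\dot u_{j-A}\in\mathbb L_{j-1}$, so it holds for $j-1$. This proves (6).

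Suppose now that $j$ is the first index with $\dot\theta_j\ne0$. Then $\dot u_j$ is $\dot f_j$ evaluated at the arguments of instruction $j$. If $j=b$, then $\dot f_j=0$, contradicting (5).

For a polynomial chain, we have shown that $\dot f_j=H(f_j)$ with $H$ a real rational function. Since $\dot f_j$ is a polynomial of degree at most $D=\deg f_j$, the function $H$ is affine. This again contradicts (5).

In the rational cases with $j<b$, apply (6) and Lemma 3.4 with $\pi=0$. We obtain $\dot f_j=\pi_1(f_j)$ for a real polynomial $\pi_1$ of degree at most $2$. The first argument of instruction $j+1$ is $u_j$, and its other arguments have zero derivative. In terms of these arguments,

$$\dot u_{j+1}=\dot f_{j+1}+\pi_1(y_1)\,\partial f_{j+1}.$$

A second application of (6) and Lemma 3.4 shows that $\pi_1$ is affine, contradicting (5). Hence $\dot\theta=0$.

*Step 4: the probes.* Consider the linear forms $\dot\theta\mapsto\dot u_o(v,x)$, with $(v,x)\in I_0\times X$ and $b-A<o\le b$. A rational function that vanishes on an open set is zero. By Step 3, these forms therefore have trivial common kernel. Choose $\kappa b$ of them that form a basis. The corresponding values $u_{o_a}(v_a,x_a;\theta)$ define a local diffeomorphism in $\theta$.

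In a chain, the derivative of $u_b$ with respect to any side input is a product of nonzero rational functions. So the inequalities in (d) can be satisfied at the chosen coefficients. Take $U$ to be a ball around these coefficients, small enough that (a) and (d) hold and the probe values are Lipschitz. By the inverse function theorem, the image of a compact subset of $U$ contains a cube. Rescaling each coordinate affinely gives (c). □

### 3.5. *Assembling the program*

**Lemma 3.6.** *Fix a block family from Lemma 3.5. There are constants $c_0$, depending only on $A$, and $c_1$, depending on the family, with the following property. Let $0\le r\le B\le l$ be integers. Some function set consisting of sign and at most $c_1L^{\kappa r}$ functions of degree at most $D$ and arity at most $A$ gives programs of length at most $B(b+c_0)+o(l)$ that shatter*

$$\kappa bg\sum_{m=0}^{B-1}\min\{r,m\}+\begin{cases}BRh&\text{for chains},\\0&\text{for recurrences}\end{cases} \tag{7}$$

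*points of $\mathbb R^n$. The term $o(l)$ is uniform in $n,r,B$. For polynomial chains all these functions are polynomials.*

**Proof.** We use $B$ blocks with coefficient vectors $\theta^1,\dots,\theta^B\in U$.

*Storing words.* Put $r_\beta=\min\{r,B-\beta\}$. For every block $\beta$ and probe $a$, prescribe an arbitrary word $(k_{\beta,a,m})_{0\le m<r_\beta}$ over $\{0,\dots,2^g-1\}$. We want the sequence

$$\xi_0=\Psi_a(\theta^\beta),\qquad\xi_m=\Phi_{\theta^{\beta+m},x_a}(\xi_{m-1})$$

to satisfy

$$\xi_m\in I_{k_{\beta,a,m}}\qquad(0\le m<r_\beta). \tag{8}$$

Choose $\theta^B,\theta^{B-1},\dots,\theta^1$ in this order. When we reach $\beta$, all the maps $\Phi$ involved are already fixed. By (a), for any compact interval $Y\subset J$, each $I_k$ contains an interval of length at least $|Y|/L$ that is mapped onto $Y$. Work backwards through the word. We obtain, for each $a$, an interval in $J$ of length at least $L^{-r}\min_k|I_k|$ in which every $\xi_0$ satisfies (8).

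By (c), some point of a fixed compact subset of $U$ is mapped by $\Psi$ to the vector of midpoints of these intervals. Round that point to the grid of mesh $cL^{-r}$. If $c>0$ is small enough, depending only on the block family, the rounded point lies in $U$ and still satisfies (8). Take it as $\theta^\beta$.

On this grid each of the $b$ instructions has $O_b(L^{\kappa r})$ possible functions. Let $F$ contain all of them, together with sign, subtraction, multiplication and the $O_b(1)$ constant functions used below.

*The queries.* A *coefficient query* is a tuple $(\beta,a,m,i)$ with $0\le m<r_\beta$ and $0\le i<g$. Its answer is to be $\mathrm{bit}_i(k_{\beta,a,m})$.

For chains we also choose arbitrary integers $0\le p_{\beta,\rho}<2^h$, and connect side input $\rho$ of block $\beta$ to the pool value $y_{\rho,p_{\beta,\rho}}$. A *wiring query* is a triple $(\beta,\rho,i)$ with $0\le i<h$. Its answer is to be $\mathrm{bit}_i(p_{\beta,\rho})$.

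The program first decodes the query, including its kind. It selects the constants belonging to $a$ or $\rho$ by summing constants multiplied by truth values, and for chains it obtains the pool. This costs $o(l)$ instructions. It then runs through all blocks while maintaining a value $\xi$, initially $0$.

*Coefficient queries.* Every block receives the side input $x_a$. For chains this is achieved by taking $x=x_a$ and $\eta=0$ in (3), so the wiring has no effect. There are three cases.

- Block $\beta$ receives the main input $v_a$, and $\xi$ is replaced by $\ell_a(u_{o_a})$.
- Blocks $\beta+1,\dots,\beta+m$ receive $\xi$, and $\xi$ is replaced by $u_b$.
- Every other block receives $v_a$, and $\xi$ is kept.

By (a) and (8), all instructions are defined and the final value is $\xi_m$. Comparisons with the endpoints of the $I_k$ give the answer in $O_b(1)$ instructions.

*Wiring queries.* Use the pool with $x=x'_\rho$ and $\eta=\delta_\rho e_\rho$. Every block receives the main input $v'_\rho$, so all instructions are defined. Only block $\beta$ changes $\xi$, replacing it by $u_b-\tau_\rho$. By (d), $\mathrm{sign}(\xi)$ is the required bit, whatever the coefficients in $U$ are.

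*Length.* Around each block the program advances a counter, compares it with $\beta$ and $\beta+m$, and selects the main input and the new value of $\xi$. Here $m=0$ for wiring queries. The value used at block $\beta$ is an affine combination of the last $A$ results, with coefficients selected once at the start. All this costs at most $c_0$ instructions per block, with $c_0$ independent of $b$. The program ends with $\mathrm{sign}(\text{answer}-1)$.

The sample points do not depend on the words or on the integers $p_{\beta,\rho}$, and these were arbitrary. So all the queries are shattered, and their number is (7). □

### 3.6. *Proof of the Main Theorem*

**Proof (of Theorem 3.2).** *Upper bounds.* Take $(\kappa,\gamma)$ as in Lemma 3.2 and write $E=E(\kappa,\gamma)$. By Proposition 2.1, $\log S\le(1+o(1))W$.

If $\log q\le\sqrt l$, then $E\ge W+(l-\sqrt l)\log q$, and (2) suffices. Otherwise $E\ge(l-\sqrt l)\sqrt l$. By Lemma 3.2, a shattered set of size $m\le2E$ then satisfies

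$$m\le(1+o(1))E+O(l\log(El))=(1+o(1))E .$$

Subsets of shattered sets are shattered, so no larger shattered set exists when $l$ is large. This gives the upper bounds in (i) and (ii).

*Lower bounds in (i) and (ii).* Fix a large $b$ and use chains of the appropriate kind. If $q<c_1$, then $E(\kappa,D)=W+O_b(l)$, and Lemma 3.3 suffices.

Otherwise take $B$ as large as the length permits, so that

$$(B-1)b=(1-O(1/b)-o(1))\,l .$$

Let $r\le B$ be the largest integer with $c_1L^{\kappa r}\le q$. Either $r=B$, or $\kappa r\log L\ge\log q-O_b(1)$.

Put $\psi(j)=\min\{\log q,\kappa j\log D\}$. By (b), we have $g/\log L\ge1-4/b$ and $\log L\ge b\log D$. For $m<B$ it follows that

$$\kappa g\min\{r,m\}\ge(1-4/b)\,\psi(mb)-O_b(1).$$

The function $\psi$ is nondecreasing and concave, and $\psi(0)=0$. Hence $\sum_{j\le l}\psi(j)\ge l\psi(l)/2$, and

$$b\sum_{m=0}^{B-1}\psi(mb)\ge\sum_{j=1}^{(B-1)b}\psi(j)\ge(1-O(1/b)-o(1))\sum_{j=1}^l\psi(j).$$

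Also $BRh=(1-O(1/b)-o(1))W$, and the accumulated error $O_b(l)$ is $o(W)$. So (7) is at least $(1-O(1/b)-o(1))E(\kappa,D)$, uniformly in $n$ and $q$. Since $b$ is arbitrary, (i) and (ii) follow.

*Part (iii).* If $\log q=o(l)$, all but $o(l)$ of the minima on either side of (ii) equal $\log q$.

*Part (iv).* Here $W=o(l^2)$, so (ii) gives the upper bound. For the lower bound, fix $b$ and use recurrences. Since $(\log q)/l\to\infty$, we may take $r=B$ for large $l$. Then (7) equals

$$\kappa_{\rm rat}\,bg\,\frac{B(B-1)}2\ge(1-O(1/b)-o(1))\,\frac{\kappa_{\rm rat}}2\,l^2\log\lambda .$$

Let $b\to\infty$. □

For binary instructions the results read as follows.

**Corollary 3.1.** *Let $l\to\infty$.*

*(i) Every fixed finite set of functions of arity at most two that contains subtraction and sign gives, over $T=\{t_1,\dots,t_n\}$, VCD $(1+o(1))\,l\log(n+l)$, uniformly in $n$.*

*(ii) If $\log n=o(l)$, sign together with all binary polynomials of degree at most two gives VCD $(2+o(1))\,l^2$.*

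*(iii) If $\log n=o(l)$, sign together with all quotients of such polynomials gives VCD $\big(\tfrac92\log(1+\sqrt3)+o(1)\big)\,l^2$. The constant is approximately $6.52$.*

**Proof.** Part (i) follows from (2) and Lemma 3.3. For the others take $A=D=2$ and $q=\infty$ in Theorem 3.2, so that $N=6$ and $\lambda=1+\sqrt3$. □

## 4. Conclusions and Future Research

For fixed degree and arity, both at least two, we have replaced the cubic estimate (1) by bounds that are asymptotically exact for polynomial instructions and within a factor $1.59$ for rational ones. The size of the function set enters only through $\log q$, and it stops affecting the order of growth once $\log q$ is proportional to $l$.

For rational instructions the leading constant is determined when $\log q=o(l)$, and when $(\log q)/l\to\infty$ with $\log n=o(l)$. It is also determined when $(\log n)/l\to\infty$, since both sides of Theorem 3.2(ii) are then asymptotic to $W$.

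We have not determined it in the remaining windows, where $\log q$ or $\log n$ is of order $l$. The recurrences that attain the rate $\lambda$ leave no arguments free for storing information in the wiring, and we have no sharp control of the precision that their coefficients need. The cases $A=1$ and $D=1$, and sharp constants when $A$ or $D$ grows with $l$, are also left for future work.
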